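# On the hardness of learning intersections of two halfspaces with arbitrary short hypotheses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning, Hardness, Approximation, Halfspaces

**Abstract.** We prove a hardness result for weakly learning an intersection of two halfspaces in which only the length of the hypothesis is restricted, and not its form. Let $K$ and $\beta<1$ be any constants. Suppose that points of $\{0,1\}^n$ are labeled by an intersection of two halfspaces with polynomially bounded integer coefficients, so that the target has $O(n\log n)$ bits. Unless NP = RP, no polynomial time algorithm finds a hypothesis of $n\cdot 2^{(\log n)^\beta}$ bits that is correct on a $\frac12+n^{-K}$ fraction of the points. This strengthens a theorem of Khot and Saket, which concerns functions of constantly many halfspaces, constant advantage, and points of $\mathbb R^n$.

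## 1. Introduction

A halfspace is a set of the form $\{\mathbf x \mid \langle \mathbf a,\mathbf x\rangle+a_0\ge 0\}$. In Valiant's PAC model [28], one halfspace can be learned in polynomial time by linear programming. No polynomial time algorithm is known for the intersection of two. Klivans, O'Donnell and Servedio [19] gave a quasi-polynomial algorithm for points in the Boolean cube and polynomially bounded coefficients. For general halfspaces, Alman, Patel and Servedio [2] recently achieved time $2^{\tilde O(\sqrt n)}$, and Lu [21] improved this to $2^{O(\sqrt n)}$.

The known NP-hardness results for two halfspaces all require the hypothesis to be built from a few halfspaces. In this paper the hypothesis may be a circuit, a neural network of any depth, a polynomial threshold function of any degree, or any other efficient program. We only limit the number of bits that describe it, and the limit exceeds the length of the target by an almost polynomial factor.

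### 1.1. Previous work

Blum and Rivest [7] proved that it is NP-hard to find an intersection of two halfspaces consistent with given data. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [1] allowed the learner to intersect any constant number of halfspaces. The closest result to ours is the following theorem of Khot and Saket [18] on weak learning.

**Theorem 1** ([18]). *Fix an integer $k$ and a constant $\varepsilon>0$. Unless* NP = RP*, no polynomial time algorithm, given points of $\mathbb R^n$ labeled by an intersection of two halfspaces, finds a function of $k$ halfspaces that is correct on a $\frac12+\varepsilon$ fraction of them.*

They asked whether the theorem extends to more general hypotheses, and whether $\varepsilon$ can be an inverse polynomial in the dimension. The second question matters because such an advantage is enough for boosting [25].

Other lower bounds concern different targets or particular methods. For a single halfspace with adversarial noise, Bhattacharyya, Ghoshal and Saket [6] proved hardness against polynomial thresholds of constant degree. Under cryptographic assumptions, intersections of a growing number of halfspaces are hard to learn with any hypothesis [20,10,27], but these results do not apply to two halfspaces. Sherstov [26] and Bun and Juvekar [8] showed that intersections of two halfspaces have no low-degree or low-dimensional sign representations.

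Hirahara [15] proved NP-hardness of learning against all programs of bounded length, with a gap of $n^{1/(\log\log n)^{O(1)}}$ between the lengths of target and hypothesis. His gap is somewhat larger than ours, but his target is a program designed for the reduction rather than an intersection of halfspaces. Applebaum, Barak and Xiao [4] gave evidence that standard NP-hardness reductions cannot rule out learners with completely unrestricted hypotheses.

### 1.2. Our results

Fix any polynomial time algorithm that maps a string $\pi$ and a point $\mathbf x$ to a label in $\{-1,1\}$. We call $\pi$ a *hypothesis*, and its *size* is its length in bits. Our main result holds for every such way of representing hypotheses.

**Theorem 2.** *For every integer $K\ge1$ and every $\beta\in(0,1)$ there is a constant $C$ with the following property. Suppose we are given points of $\{0,1\}^n$ labeled by an intersection of two halfspaces whose coefficients are integers of absolute value at most $n^C$. Unless* NP = RP*, no polynomial time algorithm finds a hypothesis of size at most $n\cdot2^{(\log n)^\beta}$ that is correct on a $\frac12+n^{-K}$ fraction of the points.*

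The theorem fails for a single halfspace: there the Perceptron algorithm finds a consistent hypothesis of size $O(n\log n)$ in polynomial time.

Since $K$ is arbitrary, we can also handle halfspaces whose coefficients are too long to fit within the size bound. The first corollary below contains Theorem 1.

**Corollary 3.** *For every fixed $k$, Theorem 2 also holds when the hypothesis is any function of $k$ halfspaces with unrestricted coefficients.*

A *vote of weight $\omega$* is the sign of $\sum_i\omega_ih_i$, where the $h_i$ take values $\pm1$ and the $\omega_i$ are integers with $\sum_i|\omega_i|\le\omega$. A tie counts as a mistake.

**Corollary 4.** *For all $K$ and $\beta$ as above there is a constant $C$ such that, given points as in Theorem 2, no polynomial time algorithm finds a vote of weight $n^K$ with error at most $n^{-K}/4$, unless* NP = RP*. Each voter may be an arbitrary halfspace or an arbitrary hypothesis of size at most $n\cdot2^{(\log n)^\beta}$.*

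Such votes include all intersections of $n^K/2$ halfspaces. Our results do not exclude a polynomial time learner whose hypothesis is unrestricted in both form and size.

### 1.3. Informal description of the reduction

We start from a constraint system whose variables are grouped into overlapping blocks. Our vectors are integer polynomials of constant degree, so a solution of the system gives a linear form $w$, namely evaluation at that solution.

A random test produces two lists of polynomials. The form $w$ is nonnegative on both lists and vanishes on one of them, and which one depends on the solution. To make a point with label $y$, we take a large random combination of each list and add the constant $y$ to both. Then $w$ is positive on both results exactly when $y=1$. As in [18], the positive and negative points are small shifts of each other.

We next hide the resulting vector $\mathbf z$ behind a random matrix $\Gamma$, the *key*. The learner sees $(\xi,\mathbf z+\Gamma\xi)$ for a fresh random $\xi$. The target needs only two linear combinations of the rows of $\Gamma$, while each further combination costs about $n$ more bits. We show that a short hypothesis effectively sees only a few independent linear forms in $\mathbf z$, taken modulo 1. The use of random keys to charge a program for what it reads comes from Hirahara [15]. The passage to linear forms is in the spirit of Chang's lemma [9] and its use in linear sketching [17].

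A linear form can detect $y$ only if it nearly vanishes on a whole list. When the system has no solution, we need this to be rarer than a prescribed inverse power of the dimension. The dimension is exponential in the degree of the test, whereas the chance of cheating decays exponentially in the number of blocks that must be controlled. We therefore use a Boolean function whose smallest certificate is much larger than its degree. Such a function is obtained by iterating a function of Ambainis [3], as shown by O'Donnell, Sun, Tan, Wright and Zhao [24]. Nisan and Wigderson [23] used a similar iteration to separate rank from communication.

**Remark.** In our YES instances, the product of the two affine forms has the sign of the label. The Perceptron algorithm on quadratic monomials therefore finds a consistent hypothesis of size $O(n^2\log n)$. So some bound on the size is necessary for these instances.

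## 2. Preliminaries

Logarithms are to base 2. We write $\mathbb T=\mathbb R/\mathbb Z$. For $t\in\mathbb T$, let $\|t\|$ be the distance from $t$ to the nearest integer, and let $e(t)=\exp(2\pi\sqrt{-1}\,t)$. We shall use the bound

$$\left|\frac{1+e(t)}2\right|=|\cos\pi t|\le\exp(-\|t\|^2).\tag{1}$$

**Definition 1.** The *correlation* of $h:\{0,1\}^n\to\{-1,1\}$ with a distribution on labeled points $(\mathbf x,y)$ is $|\mathbb E[y\,h(\mathbf x)]|$. A multiset of labeled points is identified with the uniform distribution on it.

A function with correlation $\delta$ is correct with probability at most $\frac12+\frac\delta2$. We reduce from the following problem.

**Definition 2.** An instance of Block-Cover consists of variables $U$, an alphabet $A$, and blocks $V$. Each block $v$ has a set of variables $U_v\subseteq U$ and a set of labels $\Sigma_v\subseteq A^{U_v}$. A *solution* is a map $\sigma:U\to A$ whose restriction to $U_v$ lies in $\Sigma_v$ for every $v$. A family of lists $\Lambda(u)\subseteq A$ *covers* $v$ if some $a\in\Sigma_v$ has $a(u)\in\Lambda(u)$ for all $u\in U_v$.

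Section 6 derives the next theorem from the PCP of Dinur, Fischer, Kindler, Raz and Safra [11].

**Theorem 5.** *For every $\alpha\in(0,1)$ there are a constant $c_0$ and a polynomial time reduction that maps a 3-CNF formula of sufficiently large size $s$ to an instance of* Block-Cover *and an integer $R=2^{\Theta((\log s)^\alpha)}$. The instance satisfies $|U|\ge s$ and $1+|U||A|+\sum_v|\Sigma_v|\le s^{c_0}$. Moreover:*

- YES Case: *If the formula is satisfiable, the instance has a solution.*
- NO Case: *Otherwise, any lists of size at most $R$ cover at most a $1/s$ fraction of the blocks.*

We also need the Boolean function mentioned in Section 1.3. We include the short proof.

**Lemma 6** ([3,24]). *Let $j\ge1$, $d=2^j$, $\kappa=3^j$ and $m=4^j$. There is a function $g:\{0,1\}^m\to\{0,1\}$, given by an integer polynomial of degree at most $d$, that stays nonconstant whenever fewer than $\kappa$ of its inputs are fixed.*

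**Proof.** On $\{-1,1\}^4$ consider $(x_1x_2+x_2x_3+x_3x_4-x_1x_4)/2$. It equals $x_1x_2$ if $x_1=x_3$ and $x_3x_4$ otherwise, so it takes values $\pm1$. Fixing $x_1,x_3$ or $x_2,x_4$ leaves one of the other variables, up to sign. Fixing any other pair leaves a quadratic monomial. Thus no two inputs make the function constant.

Compose the function with itself to depth $j$. The degree is at most $2^j$. If fewer than $3^j$ inputs are fixed, then two of the four top subfunctions have fewer than $3^{j-1}$ fixed inputs. By induction these two are nonconstant, and hence so is the composition. Finally, pass to the values $0,1$. This preserves the degree, and the multilinear polynomial of an integer-valued function on $\{0,1\}^m$ has integer coefficients. □

The following theorem describes our reduction.

**Theorem 7.** *For every integer $K\ge1$ and every $\beta\in(0,1)$ there are a constant $C$ and a randomized polynomial time reduction from 3-CNF formulas to multisets of labeled points in $\{0,1\}^n$, where $n$ depends only on the formula, such that:*

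- YES Case: *If the formula is satisfiable, all the points are correctly classified by an intersection of two halfspaces with integer coefficients of absolute value at most $n^C$.*
- NO Case: *Suppose that the formula is unsatisfiable. Let $\mathcal H$ be any family of functions $\{0,1\}^n\to\{-1,1\}$, fixed before the reduction is run, with $\log|\mathcal H|\le2n\cdot2^{(\log n)^\beta}$. With probability at least $\frac9{10}$, every $h\in\mathcal H$ has correlation at most $n^{-K}$ with the points.*

To deduce Theorem 2, let $\mathcal H$ consist of the hypotheses of the allowed size. Run the supposed algorithm on the output of the reduction, and accept if it returns a member of $\mathcal H$ with accuracy at least $\frac12+n^{-K}$. This puts 3SAT in BPP, which implies NP = RP.

## 3. Reduction

Apply Theorem 5 with $\alpha=(1+\beta)/2$. Choose a constant $j$ with
$$(3/2)^j\ge20c_0K,\tag{2}$$
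and take $g,d,\kappa,m$ from Lemma 6. Note that $m=d^2$. From now on $s$ is sufficiently large, which can be arranged by padding. Implicit constants may depend on $K$ and $\beta$.

### 3.1. Step 1: Polynomials and relations

Introduce indeterminates $X_{v,a}$ for $v\in V$, $a\in\Sigma_v$, and $Y_{u,c}$ for $u\in U$, $c\in A$. Let $\mathcal M$ be the set of monomials of degree at most $3m$, including $1$, and let $N=|\mathcal M|$. Then
$$s\le N\le s^{3c_0m}.\tag{3}$$
We identify integer polynomials of degree at most $3m$ with vectors in $\mathbb Z^{\mathcal M}$.

For every $v\in V$, $u\in U_v$, $c\in A$ and $a\in\Sigma_v$, consider the polynomials
$$1-\sum_{a'\in\Sigma_v}X_{v,a'},\tag{4}$$
$$Y_{u,c}-\sum_{a'\in\Sigma_v:\ a'(u)=c}X_{v,a'},\tag{5}$$
$$X_{v,a}-X_{v,a}Y_{u,a(u)}.\tag{6}$$
A *relation* is a product of one of these with a monomial, of total degree at most $3m$. We also fix the parameters
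$$\Delta=N^{m+3K},\qquad I=4m+2,\qquad Q=\Delta^I,\qquad W=Q^2N^2.$$
All of them are bounded by a polynomial in $s$.

### 3.2. Step 2: Tests and unmasked points

A *test* $T$ has $d$ rows of $m$ slots each. Independently for each slot $(i,t)\in[d]\times[m]$, choose a uniformly random block $v_{i,t}$ and then a uniformly random subset $S_{i,t}\subseteq\Sigma_{v_{i,t}}$.

For a tuple $\mathbf a\in\prod_t\Sigma_{v_{i,t}}$ of labels for row $i$, put
$$g_i(\mathbf a)=g\big(\mathbf 1[a_1\in S_{i,1}],\dots,\mathbf 1[a_m\in S_{i,m}]\big).$$
The corresponding polynomial is
$$G_i=g\Big(\sum_{a\in S_{i,1}}X_{v_{i,1},a},\ \dots,\ \sum_{a\in S_{i,m}}X_{v_{i,m},a}\Big).$$
Let $F_i^1$ be obtained by substituting the $G_{i'}$ with $i'\ne i$ into the multilinear polynomial for the parity of $d-1$ bits. Let $F_i^0=1-F_i^1$. Both are integer polynomials of degree at most $m$. The absolute values of their coefficients sum to $O(N^m)\le\Delta/4$.

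For $b\in\{0,1\}$, the list $\mathcal J_b$ consists of all the relations and all the polynomials
$$\nu\cdot\prod_{t=1}^mX_{v_{i,t},a_t}\cdot F_i^{\,b\oplus g_i(\mathbf a)},\tag{7}$$
where $i\in[d]$, $\mathbf a$ is a tuple of labels for row $i$, and $\nu$ is a monomial of degree at most $m$.

An *unmasked point* with label $y$ is $\mathbf z=(z_0,z_1)\in\mathbb Z^{2N}$, where
$$z_b=y+\sum_{p\in\mathcal J_b}r_{b,p}\,p.\tag{8}$$
Here $y$ is regarded as a constant polynomial. The coefficients $r_{b,p}$ are independent, each distributed as $2+\mathrm{Binomial}(W,\frac12)$.

### 3.3. Step 3: The key and the final labeled point set

Choose a key $\Gamma\in\{0,\dots,Q-1\}^{2N\times N^2}$ uniformly at random. It is chosen once and defines the following distribution $\mathcal D_\Gamma$.

1. Choose a test, a uniform label $y\in\{-1,1\}$, and $\mathbf z$ as in (8).
2. Choose $\xi\in\{0,1\}^{N^2}$ uniformly.
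3. Output the point $(\xi,\mathbf z+\Gamma\xi)$ with label $y$.

Fix a power of two $P=\mathrm{poly}(s)$ such that every coordinate of $\mathbf z+\Gamma\xi$ lies in $[-P/2,P/2)$, whatever the random choices. We add $P/2$ to each of these coordinates and write it in binary. The point then lies in $\{0,1\}^n$, where
$$n=N^2+2N\log P\le2N^2.$$
The reduction outputs $n^{2K+3}$ independent samples from $\mathcal D_\Gamma$. It runs in polynomial time.

## 4. Analysis

### 4.1. YES case

Let $\sigma$ be a solution. Set $Y_{u,c}=1$ if $\sigma(u)=c$, set $X_{v,a}=1$ if $a$ is the restriction of $\sigma$ to $U_v$, and set all other indeterminates to $0$. Let $w(p)$ be the value of a polynomial $p$ at this point. Then $w$ is a linear form on $\mathbb Z^{\mathcal M}$ with coefficients in $\{0,1\}$, and it vanishes on all relations.

Fix a test. Each $w(G_i)$ is a bit, and we let $b^*=\bigoplus_iw(G_i)$. The polynomial (7) has value $0$ or $1$. If the value is $1$, then $\mathbf a$ consists of restrictions of $\sigma$, so $g_i(\mathbf a)=w(G_i)$. In that case also $\bigoplus_{i'\ne i}w(G_{i'})=b\oplus g_i(\mathbf a)$, and hence $b=b^*$. Conversely, for $b=b^*$ the value $1$ is attained by taking these restrictions and $\nu=1$. Therefore
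$$w(z_{1-b^*})=y,\qquad w(z_{b^*})\ge y+2.$$

It follows that $y=1$ if and only if $w(z_0)\ge0$ and $w(z_1)\ge0$. Since $\mathbf z=(\mathbf z+\Gamma\xi)-\Gamma\xi$, each $w(z_b)$ is an affine function of the $n$ bits of the point. Its coefficients are integers of size $\mathrm{poly}(s)$, and they do not depend on the test. This proves the YES case of Theorem 7.

### 4.2. NO case

Assume that the formula is unsatisfiable. Put
$$\ell=\lfloor R^{1/4}\rfloor,\qquad\tau=P^{-3N},\qquad\rho_\lambda=\Delta^{-\lambda}\quad(\lambda=1,2,\dots).$$
We have $\ell=s^{o(1)}$ and $\ell/\log s\to\infty$. Since $\alpha>\beta$, we also have
$$\log|\mathcal H|\le\ell N^2/10.\tag{9}$$

A vector $\theta$ with entries in $\mathbb T$ acts on an integer vector $\mathbf z$ by $\theta(\mathbf z)=\sum_\nu\theta_\nu z_\nu\in\mathbb T$. We write $\theta(\nu)$ for its entry at the coordinate $\nu$.

Regard a function $h$ on $\{0,1\}^n$ as a function on $\{0,1\}^{N^2}\times\mathbb Z_P^{2N}$, and define
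$$h_\Gamma(\mathbf z)=\mathbb E_\xi\,h(\xi,\mathbf z+\Gamma\xi)=\sum_\theta\widehat{h_\Gamma}(\theta)\,e(\theta(\mathbf z)).$$
The Fourier expansion runs over the $P^{2N}$ vectors $\theta\in(P^{-1}\mathbb Z/\mathbb Z)^{2N}$. The *spectrum* of $h_\Gamma$ consists of $0$ and all $\theta$ with $|\widehat{h_\Gamma}(\theta)|\ge\tau$.

The next definition is an approximate version of having rank less than $\ell$.

**Definition 3.** A *ladder at level $\lambda$* consists of vectors $\theta_1,\dots,\theta_\ell$ and coordinates $\nu_1,\dots,\nu_\ell$ such that, for every $k$,
$$\|\theta_k(\nu_k)\|\ge\rho_\lambda,\qquad\|\theta_k(\nu_{k'})\|<\rho_{\lambda+1}\quad\text{for all }k'<k.$$
A set $\Theta$ containing $0$ is *thin* if there is no ladder with vectors in $\Theta-\Theta$ at any level $1\le\lambda\le I$.

We prove the following lemma in Section 5.

**Lemma 8.** *For every fixed $h:\{0,1\}^n\to\{-1,1\}$, the spectrum of $h_\Gamma$ is thin with probability at least $1-2^{-\ell N^2/5}$ over $\Gamma$.*

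We now show that a function with a thin spectrum cannot predict the label. The first step is that a few coordinates control a thin set.

**Lemma 9.** *Let $\Theta$ be thin, let $1\le\lambda\le I$, and let $B$ be a set of coordinates. There is a set $B'\subseteq B$ with $|B'|<\ell$ and the following property. If $\theta\in\Theta-\Theta$ has an entry of norm at least $\rho_\lambda$ in $B$, then it has an entry of norm at least $\rho_{\lambda+1}$ in $B'$.*

**Proof.** Start with $B'$ empty. While some $\theta$ violates the property, add to $B'$ a coordinate of $B$ at which $\theta$ has norm at least $\rho_\lambda$. Completing $\ell$ steps would produce a ladder. □

Call $\theta\in\mathbb T^{\mathcal M}$ *consistent* if $\|\theta(p)\|<\rho_I$ for every relation $p$. The next lemma is where we use the soundness of Block-Cover. It says that on most blocks, all the relevant consistent vectors are spread over many labels at once.

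**Lemma 10.** *Let $\Theta\subseteq\mathbb T^{\mathcal M}$ be thin, let $\mu$ be a monomial of degree at most $2m-2$, and let $1\le\lambda\le4m-3$. Let $\Theta'$ be the set of consistent $\theta\in\Theta$ with $\|\theta(\mu)\|\ge\rho_\lambda$.*

*For a block $v$, consider pairs $(a,Z)$, where $a\in\Sigma_v$ and $Z$ is a monomial of degree at most one. Call a pair large for $\theta$ if $\|\theta(\mu X_{v,a}Z)\|\ge\rho_{\lambda+4}$. For each $v$ there is a set $\mathcal C_v$ of at most $\ell^3$ pairs such that:*

1. *For every $v$, each $\theta\in\Theta'$ has a large pair in $\mathcal C_v$.*
2. *For all $v$ outside an exceptional set of at most $|V|/s$ blocks, each $\theta\in\Theta'$ has $\ell^2$ large pairs in $\mathcal C_v$ with distinct labels.*

**Proof.** Throughout the proof, $Z$ ranges over monomials of degree at most one.

*The lists.* For $u\in U$, let the $u$-support of $\theta$ be the set of $c\in A$ such that $\|\theta(\mu Y_{u,c}Z)\|\ge\rho_{\lambda+2}$ for some $Z$. Call $\theta$ *$u$-sparse* if its $u$-support has at most $\ell^3$ elements. Define
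$$\Lambda(u)=\{c\ :\ \|\theta(\mu Y_{u,c}Z)\|\ge\rho_{\lambda+1}\text{ for some }Z\text{ and some }u\text{-sparse }\theta\in\Theta\}.$$

We claim that $|\Lambda(u)|<\ell^4\le R$. Otherwise, for $k=1,\dots,\ell$ we can choose $c_k\in\Lambda(u)$ outside the $u$-supports of $\theta_1,\dots,\theta_{k-1}$, together with witnesses $\theta_k,Z_k$ for its membership in $\Lambda(u)$. Taken in reverse order, the vectors $\theta_k$ and the coordinates $\mu Y_{u,c_k}Z_k$ form a ladder at level $\lambda+1$. This is impossible, since $\Theta\subseteq\Theta-\Theta$.

Declare a block exceptional if these lists cover it. By Theorem 5 there are at most $|V|/s$ such blocks.

*Live labels.* Fix $v$ and $\theta\in\Theta'$. Call a label $a$ *live* if $\|\theta(\mu X_{v,a}Z)\|\ge\rho_{\lambda+3}$ for some $Z$. Multiplying (4) by $\mu$ and using consistency, we find a label $a^*$ with
$$\|\theta(\mu X_{v,a^*})\|\ge(\rho_\lambda-\rho_I)/N\ge2\rho_{\lambda+1}.$$
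In particular $a^*$ is live. Multiplying (6) by $\mu$ gives
$$\|\theta(\mu Y_{u,a^*(u)}X_{v,a^*})\|\ge\rho_{\lambda+1}\qquad\text{for all }u\in U_v.\tag{10}$$

Suppose that fewer than $\ell^3$ labels are live, and let $u\in U_v$. If no live label assigns $c$ to $u$, then multiplying (5) by $\mu Z$ gives
$$\|\theta(\mu Y_{u,c}Z)\|\le N\rho_{\lambda+3}+\rho_I<\rho_{\lambda+2}\qquad\text{for all }Z.$$
So $\theta$ is $u$-sparse, and (10) shows that $a^*(u)\in\Lambda(u)$. As this holds for all $u\in U_v$, the block $v$ is exceptional. Thus, on a block that is not exceptional, every $\theta\in\Theta'$ has at least $\ell^3$ live labels.

*The set $\mathcal C_v$.* We run $\ell^2$ rounds, starting with all labels unused. In each round, apply Lemma 9 at level $\lambda+3$ to the coordinates $\mu X_{v,a}Z$ with $a$ unused. For each selected coordinate, put into $\mathcal C_v$ one such pair $(a,Z)$ that represents it. Then mark the labels of these pairs as used.

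A round adds fewer than $\ell$ pairs. It supplies a large pair for every $\theta\in\Theta'$ that still had an unused live label. Every $\theta\in\Theta'$ has such a label in the first round. If $v$ is not exceptional, it has one in all $\ell^2$ rounds. Pairs from different rounds have different labels. □

Applying Lemma 10 along a row will produce a tree of labels. We need to know that the values of $g$ on such a tree cannot be predicted.

**Lemma 11.** *Consider a rooted tree of depth $m$ whose edges at level $t$ carry labels from a finite set $\Sigma_t$, with distinct labels on sibling edges. Suppose that fewer than $\kappa$ levels are bad and the rest are good. Every node branches into one child at a bad level and into $\ell^2$ children at a good level. Let $\psi$ assign a bit to each leaf, and let $S_t\subseteq\Sigma_t$ be independent uniformly random subsets. Then, with probability at least $1-m2^{-\ell^2/2^\kappa}$, there is a leaf, with labels $a_1,\dots,a_m$ on its path, at which*
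$$g\big(\mathbf 1[a_1\in S_1],\dots,\mathbf 1[a_m\in S_m]\big)\ne\psi.$$

**Proof.** Fix the sets $S_t$ at the bad levels. Color each leaf by its value of $\psi$ and by its bits $\mathbf 1[a_t\in S_t]$ at the bad levels. There are at most $2^\kappa$ colors. Working upwards, give each node the most frequent color among its children and discard the other children. This leaves a subtree whose leaves have a common color, with branching at least $\ell^2/2^\kappa$ at the good levels.

By Lemma 6, the common bits at the bad levels extend to a string $x\in\{0,1\}^m$ for which $g(x)$ differs from the common value of $\psi$. Walk down the subtree. At a good level $t$, reveal $S_t$ and move to a child whose label has bit $x_t$. Such a child fails to exist with probability at most $2^{-\ell^2/2^\kappa}$. If the walk never fails, it ends at the required leaf. □

**Lemma 12.** *Let $\Theta\subseteq\mathbb T^{\mathcal M}$ be thin and let $b\in\{0,1\}$. With probability at least $1-N^{-3K}$ over the test, every $\theta\in\Theta$ with $\|\theta(1)\|\ge\rho_1$ satisfies $\|\theta(p)\|\ge\rho_I$ for some $p\in\mathcal J_b$.*

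**Proof.** Call $\theta\in\Theta$ a *candidate* if it is consistent and $\|\theta(1)\|\ge\rho_1$. Say that it *passes* if $\|\theta(p)\|<\rho_I$ for all $p\in\mathcal J_b$. Since $\mathcal J_b$ contains the relations, it suffices to bound the probability that some candidate passes.

*The choice of blocks.* For each row $i$ we build a tree of depth $m$ whose nodes carry monomials. The root carries $1$. At a node of depth $t-1$ carrying $\mu$, apply Lemma 10 with $\lambda=4t-3$, making its choices in a way fixed in advance. For each $(a,Z)\in\mathcal C_{v_{i,t}}$, create a child carrying $\mu X_{v_{i,t},a}Z$, joined by an edge labeled $a$.

Call slot $t$ *bad* if $v_{i,t}$ is exceptional for some node of depth $t-1$. There are at most $\ell^{3m}$ such nodes, and they are determined by $v_{i,1},\dots,v_{i,t-1}$. Given these blocks, the slot is therefore bad with probability at most $\ell^{3m}/s\le s^{-1/2}$. So the row has at least $\kappa$ bad slots with probability at most $2^ms^{-\kappa/2}$.

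The rows are independent. By (2) and (3), the probability that every row has at least $\kappa$ bad slots is at most
$$(2^ms^{-\kappa/2})^d=O(s^{-6^j/2})=O(s^{-10c_0Km})\le\tfrac12N^{-3K}.\tag{11}$$
Now fix all the blocks, and suppose that row $i$ has fewer than $\kappa$ bad slots. Fix also the subsets in the other rows. This determines $F_i^0$ and $F_i^1$, and only $S_{i,1},\dots,S_{i,m}$ remain random.

*Classes of candidates.* Apply Lemma 9 at level $I$ with $B=\mathcal M$. Cut $\mathbb T$ into half-open arcs of length $\rho_{I+1}$, and classify the candidates by the arcs that contain their entries on $B'$. There are at most $\Delta^{(I+1)\ell}=2^{O(\ell\log s)}$ classes. Two members of one class differ by less than $\rho_I$ in every coordinate.

Fix a class and a member $\theta^\circ$ of it. By Lemma 10, the tree of row $i$ contains a subtree of the shape in Lemma 11 in which each monomial $\mu$ at depth $t$ has $\|\theta^\circ(\mu)\|\ge\rho_{4t+1}$. At a leaf we thus have $\|\theta^\circ(\mu)\|\ge\rho_{I-1}$. Since $\mu=\mu F_i^0+\mu F_i^1$, at most one bit $c$ satisfies
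$$\|\theta^\circ(\mu F_i^{\,b\oplus c})\|<\rho_{I-1}/2.\tag{12}$$
Let $\psi$ at this leaf be that bit, or $0$ if there is none. Neither the subtree nor $\psi$ depends on $S_{i,1},\dots,S_{i,m}$.

*The choice of subsets.* Suppose that some $\theta$ in the class passes. Take a leaf of the subtree, with monomial $\mu$ and labels $\mathbf a$. The polynomial $p=\mu F_i^{\,b\oplus g_i(\mathbf a)}$ has the form (7), so
$$\|\theta^\circ(p)\|\le\|\theta(p)\|+\tfrac\Delta4\rho_I<\rho_{I-1}/2.$$
By (12), $g_i(\mathbf a)$ agrees with $\psi$ at every leaf. Lemma 11 and a union bound over the classes show that some candidate passes with probability at most
$$2^{O(\ell\log s)}\cdot m2^{-\ell^2/2^\kappa}\le2^{-\ell}\le\tfrac12N^{-3K}.$$
Adding (11) completes the proof. □

**Lemma 13.** *If the spectrum of $h_\Gamma$ is thin, then $h$ has correlation $O(N^{-3K})$ with $\mathcal D_\Gamma$.*

**Proof.** Write $\theta=(\theta_0,\theta_1)$ according to the two halves of $\mathbf z$, and put $\bar\theta=\theta_0(1)+\theta_1(1)$. For a test $T$ and any integer $y$, let $f_T(y)$ be the expectation of $h_\Gamma(\mathbf z)$ over the coefficients in (8). Then $|f_T|\le1$ on $\mathbb Z$, and the correlation of $h$ is $\frac12|\mathbb E_T[f_T(1)-f_T(-1)]|$. We have
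$$f_T(y)=\sum_\theta\widehat{h_\Gamma}(\theta)\,e(y\bar\theta)\prod_{b\in\{0,1\}}\prod_{p\in\mathcal J_b}\mathbb E\,e\big(r_{b,p}\theta_b(p)\big).\tag{13}$$

The projection of a thin set onto either half is thin, since a ladder in the projection lifts to the set. So with probability at least $1-2N^{-3K}$, the conclusion of Lemma 12 holds for both projections of the spectrum. Fix such a test.

A term of (13) with $\theta$ outside the spectrum has absolute value at most $\tau$. Suppose that $\theta$ is in the spectrum and $\|\bar\theta\|\ge2\rho_1$. Then $\|\theta_b(1)\|\ge\rho_1$ for some $b$, and so $\|\theta_b(p)\|\ge\rho_I=1/Q$ for some $p\in\mathcal J_b$. By (1), this term has absolute value at most $\exp(-W/Q^2)=\exp(-N^2)\le\tau$.

Let $f$ be the sum of the terms with $\|\bar\theta\|<2\rho_1$. We have shown that $|f-f_T|\le P^{2N}\tau=P^{-N}$ on $\mathbb Z$. In particular $|f|\le2$ there.

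We finish with the standard proof of Bernstein's inequality. Fix a Schwartz function $\phi$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\Phi(t)=\rho_1\phi(\rho_1t)$. Poisson summation gives $\sum_{t\in\mathbb Z}\Phi(t)e(-t\bar\theta)=1$ whenever $\|\bar\theta\|\le2\rho_1$. Hence $f(y)=\sum_{t\in\mathbb Z}\Phi(t)f(y-t)$, and
$$|f(1)-f(-1)|\le2\sum_{t\in\mathbb Z}|\Phi(t+1)-\Phi(t-1)|\le4\rho_1\int|\phi'|=O(N^{-3K}).$$
The error $P^{-N}$ and the excluded tests also contribute $O(N^{-3K})$. □

We can now complete the NO case. By Lemma 8 and (9), with probability $1-o(1)$ the spectrum of $h_\Gamma$ is thin for every $h\in\mathcal H$. Since $n\le2N^2$, Lemma 13 then bounds all their correlations with $\mathcal D_\Gamma$ by $n^{-K}/2$.

By Hoeffding's inequality, passing to the $n^{2K+3}$ samples changes a given correlation by more than $n^{-K}/2$ with probability at most $2\exp(-n^3/8)$. A union bound over the at most $2^{n^2}$ members of $\mathcal H$ proves Theorem 7, and with it Theorem 2.

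## 5. The spectrum under a random key

Here we prove Lemma 8. Let $\gamma=1/100$. Call $\mathbf u,\mathbf u'\in\mathbb T^{N^2}$ *close* if $\|u_r-u'_r\|\le\gamma$ for all but at most $\gamma N^2$ indices $r$. Write $\Gamma_r$ for the $r$th column of $\Gamma$, and write $\theta\Gamma$ for the vector $(\theta(\Gamma_r))_r$.

The first lemma says that if $\theta$ is in the spectrum, then $h$ nearly determines $\theta\Gamma$.

**Lemma 14.** *For each $\theta$ there is a set $\mathcal U_\theta\subseteq\mathbb T^{N^2}$ of size at most $3/\tau^2$, depending only on $h$ and $\theta$, with the following property. Whenever $\theta$ is in the spectrum of $h_\Gamma$, the vector $\theta\Gamma$ is close to a member of $\mathcal U_\theta$.*

**Proof.** Let $h_\xi=h(\xi,\cdot)$ and
$$H(\mathbf u)=\mathbb E_\xi\big[\widehat{h_\xi}(\theta)\,e(\mathbf u(\xi))\big].$$
Then $\widehat{h_\Gamma}(\theta)=H(\theta\Gamma)$. If $\mathbf u$ and $\mathbf u'$ are not close, then (1) gives
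$$\big|\mathbb E_\xi\,e((\mathbf u-\mathbf u')(\xi))\big|\le\exp(-\gamma^3N^2)\le\tau^2/2,$$
since $\log(1/\tau)=O(N\log N)$.

Suppose that $\mathbf u_1,\dots,\mathbf u_L$ all satisfy $|H(\mathbf u_k)|\ge\tau$ and that no two are close. As $|\widehat{h_\xi}(\theta)|\le1$, the Cauchy–Schwarz inequality gives, for suitable complex numbers $\zeta_k$ of modulus one,
$$L^2\tau^2\le\mathbb E_\xi\Big|\sum_k\zeta_k\,e(\mathbf u_k(\xi))\Big|^2\le L+L^2\tau^2/2.$$
Hence $L\le2/\tau^2$. Take a maximal such family, and add the zero vector to account for $\theta=0$. □

The second lemma says that the vectors of a ladder behave almost independently on a random column.

**Lemma 15.** *Fix a ladder $(\theta_k,\nu_k)_{k\le\ell}$ at a level $\lambda\le I$, a column index $r$, a set $J\subseteq[\ell]$, and values $u_k\in\mathbb T$. Then*
$$\Pr\big[\,\|\theta_k(\Gamma_r)-u_k\|\le2\gamma\ \text{ for all }k\in J\,\big]\le(3/4)^{|J|}.$$

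**Proof.** The coordinates $\nu_k$ of a ladder are distinct. Condition on the entries of $\Gamma_r$ outside these coordinates. Condition also on the quotients of the remaining $\ell$ entries upon division by $\Delta^\lambda$. Since $\Delta^\lambda$ divides $Q$, the remainders $t_1,\dots,t_\ell$ are independent and uniform on $\{0,\dots,\Delta^\lambda-1\}$.

Up to a fixed summand, $\theta_k(\Gamma_r)$ equals $\sum_{k'}\theta_k(\nu_{k'})t_{k'}$. The terms with $k'<k$ have total norm at most $\ell\Delta^\lambda\rho_{\lambda+1}=\ell/\Delta\le\gamma$. So the $k$th event forces $\theta_k(\nu_k)t_k$ into an arc of length $6\gamma<1/4$ that is determined by $t_{k+1},\dots,t_\ell$.

Let $D=\lceil1/(4\|\theta_k(\nu_k)\|)\rceil$. Then $D\le\Delta^\lambda/2$ and $\|D\theta_k(\nu_k)\|\ge1/4$. The set of values of $t_k$ that land in the arc is therefore disjoint from its translate by $D$. So it has at most $(\Delta^\lambda+D)/2\le\frac34\Delta^\lambda$ elements. Revealing $t_\ell,t_{\ell-1},\dots,t_1$ in this order gives the bound. □

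**Proof of Lemma 8.** Suppose that the spectrum is not thin. Then there is a ladder with $\theta_k=\theta'_k-\theta''_k$, where $\theta'_k$ and $\theta''_k$ are in the spectrum. By Lemma 14 there are $\mathbf u'_k\in\mathcal U_{\theta'_k}$ and $\mathbf u''_k\in\mathcal U_{\theta''_k}$ such that $\theta_k\Gamma$ is within $2\gamma$ of $\mathbf u'_k-\mathbf u''_k$ at every index outside a set $E_k$ of size at most $2\gamma N^2$.

We take a union bound over these data. For each $k$, the number of choices for $\theta'_k,\theta''_k,\mathbf u'_k,\mathbf u''_k,\nu_k$ is at most
$$P^{4N}\cdot9\tau^{-4}\cdot2N=2^{O(N\log N)}.$$
There are at most $2^{0.15N^2}$ choices for $E_k$, because the binary entropy of $0.02$ is less than $0.15$.

The columns of $\Gamma$ are independent. By Lemma 15, any fixed choice of the data is realized with probability at most $(3/4)^{0.98\ell N^2}\le2^{-0.4\ell N^2}$. The total probability is at most
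$$I\cdot2^{\ell(O(N\log N)+0.15N^2-0.4N^2)}\le2^{-\ell N^2/5}.\qquad\square$$

## 6. Inapproximability of Block-Cover

To prove Theorem 5 we use the following PCP. Its constraints are quadratic equations over a finite field, although we do not need that fact.

**Theorem 16** ([11]). *For every $\alpha\in(0,1)$ there are an integer $q$ and a polynomial time reduction that maps a 3-CNF formula of size $s$ to a system of constraints, each on at most $q$ variables, over an alphabet $A$ with $\log|A|=\Theta((\log s)^\alpha)$. If the formula is satisfiable, so is the system. Otherwise every assignment satisfies at most a $2/|A|$ fraction of the constraints.*

Take a regular multigraph on the constraints, of degree $|A|^{O(1)}$, whose nontrivial normalized eigenvalues are at most $|A|^{-1/2}$ in absolute value. A power of an explicit constant-degree expander will do. A random walk of $k$ steps from a uniform start stays inside a given set of density $\eta$ with probability at most $(\eta+|A|^{-1/2})^k$; see [16]. Set
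$$k=\lceil3\log s/\log|A|\rceil,\qquad R=\lfloor|A|^{1/(2q)}\rfloor.$$

Let $U$ be the variables of the system, padded with unused variables so that $|U|\ge s$. The blocks are the walks of $k$ steps. For a walk $v$, let $U_v$ be the variables of its constraints, and let $\Sigma_v$ be the assignments to $U_v$ that satisfy all these constraints. Since $|A|^{O(k)}=s^{O(1)}$, the instance has polynomial size, with an exponent that depends only on $\alpha$. A satisfying assignment of the system is a solution.

Now suppose that the formula is unsatisfiable, and fix lists of size at most $R$. Call a constraint *covered* if it can be satisfied with values from the lists. Give each variable a random value from its list, or any value if the list is empty. Each covered constraint is then satisfied with probability at least $R^{-q}$. So the covered constraints have density at most $2R^q/|A|\le2|A|^{-1/2}$.

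A covered block consists of covered constraints. The fraction of covered blocks is therefore at most
$$(3|A|^{-1/2})^k\le|A|^{-k/3}\le1/s.$$
This proves Theorem 5.

## 7. Halfspaces and votes

It remains to prove the two corollaries. For an integer $K'\ge1$, let $\mathcal H_0$ consist of the $\pm1$-valued indicators of congruences $\langle\mathbf a,\mathbf x\rangle\equiv a_0\pmod p$, where $p$ is a prime in $[n^{K'},2n^{K'}]$. This family contains the constants and has $2^{O(n\log n)}$ members. The next lemma uses known techniques for simulating threshold gates with large weights [12,14].

**Lemma 17.** *Fix $k$ and $K'$, and let $n$ be large. If every member of $\mathcal H_0$ has correlation at most $n^{-K'}$ with a distribution, then every function of $k$ halfspaces has correlation at most $n^{4k+3-K'}$ with it.*

**Proof.** Call a subset of $\{0,1\}^n$ *flat* if it is defined by linear equations with integer coefficients of $O(n\log n)$ bits. Given a flat set $E$, choose a random prime $p\in[n^{K'},2n^{K'}]$ and a uniformly random linear combination of the equations modulo $p$.

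Every point of $E$ satisfies the resulting congruence. A point outside $E$ violates some equation by a nonzero integer, which has $O(n)$ prime factors in this range. The range contains $\Omega(n^{K'}/\log n)$ primes. So such a point satisfies the congruence with probability $O(n^{1-K'}\log n)\le n^{2-K'}$. Averaging over the congruence gives
$$|\mathbb E[y\,\mathbf 1_E(\mathbf x)]|\le n^{-K'}+n^{2-K'}.\tag{14}$$

A halfspace on the cube can be written as $\sum_{i=0}^na_ix_i\ge0$, where $x_0=1$ and the $a_i$ are integers with $|a_i|<2^B$ for some $B=O(n\log n)$ [22]. Let $L_t(\mathbf x)=\sum_i\lfloor a_i/2^t\rfloor x_i$. Then $0\le L_t-2L_{t+1}\le n+1$ and $L_B\le0$. Hence the halfspace is the disjoint union of $\{L_B=0\}$ and the sets $\{L_t\ge0>L_{t+1}\}$ for $0\le t<B$. On each of the latter sets, $(L_t,L_{t+1})$ takes $O(n^2)$ values. So the halfspace is a disjoint union of at most $n^4$ flat sets, and the same holds for its complement.

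Intersections of flat sets are flat. A function of $k$ halfspaces is therefore constant on each part of a partition of the cube into at most $(2n^4)^k$ flat sets. Summing (14) over the parts proves the lemma. □

For Corollary 3, apply Theorem 7 with $K'=K+4k+3$ in place of $K$ and with $\mathcal H=\mathcal H_0$. In the NO case, Lemma 17 bounds the accuracy of every function of $k$ halfspaces by $\frac12+\frac12n^{-K}$. The corollary follows in the same way as Theorem 2.

For Corollary 4, take $K'=K+8$, and let $\mathcal H$ consist of $\mathcal H_0$ and all hypotheses of the allowed size. In the NO case every possible voter then has correlation at most $n^{-K-1}$. We apply the discriminator argument of [13]. A sum $F=\sum_i\omega_ih_i$ of weight $n^K$ satisfies $\mathbb E[yF]\le1/n$. If its sign had error $\eta\le n^{-K}/4$, we would have $\mathbb E[yF]\ge(1-\eta)-\eta n^K\ge\frac12$, a contradiction.

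## 8. Conclusion

Weakly learning an intersection of two halfspaces is hard for hypotheses of every form, as long as their size is at most $n\cdot2^{(\log n)^\beta}$. This holds on the Boolean cube, with perfect completeness, and for every inverse polynomial advantage.

The factor $2^{(\log n)^\beta}$ comes only from the list size in Theorem 5. The sliding scale conjecture [5] would give lists of size $s^{\Omega(1)}$, and the same proof, with $\ell$ a small power of $s$, would then reach size $n^{1+\Omega(1)}$. We leave open whether this can be achieved without the conjecture. Whether two halfspaces can be learned in polynomial time with no restriction on the hypothesis also remains open.
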